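\documentclass[technote,12pt,letterpaper,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bd{{\mathbf{d}}}
\def\bg{{\mathbf{g}}}
\def\bu{{\mathbf{u}}}
\def\bw{{\mathbf{w}}}
\def\cM{{\mathcal{M}}}
\def\cS{{\mathcal{S}}}
\def\mE{{\mathbb{E}}}
\def\mI{{\mathbb{I}}}
\def\mR{{\mathbb{R}}}
\def\cmp{{\mathrm{cmp}}}
\def\lo{{\mathrm{lo}}}
\def\gl{{\mathrm{gl}}}
\def\Pout{P_{\mathrm{out}}}
\def\len{\lambda_{\mathrm{energy}}}
\def\Cs{\overline{C_{\sigma}}}

\begin{document}

\title{\Large Learning-WPT Tradeoffs in Federated Edge Learning:\\ A Short Proof by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
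\maketitle

\begin{abstract}
In \emph{wirelessly powered federated edge learning} (WP-FEEL), a device relies on \emph{wireless power transfer} (WPT) both to compute a stochastic gradient and to upload it. Zeng, Du, and Huang bounded the convergence rate of such a system in terms of the energy supplied by power-beacons and the probability that a device runs out of energy. This paper gives a short, self-contained proof of their theorem that conditions twice. Given the number of devices in outage, the error of the aggregated gradient is at most a quadratic function of that number, so no expected reciprocal of a binomial variable is needed. Given its channel gain, an active device is uniformly located in a disc, so its mean gradient error is bounded by one Beta integral. The resulting bound is stronger than the original: the energy term is halved, and only the first of the $K-1$ summands in the residue is retained, where $K$ is the number of devices. The proof avoids an invalid step in the preprint version of the original argument. It also yields the companion theorem, in which the server supplies the power.
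\end{abstract}

\section{Introduction}
\emph{Federated edge learning} (FEEL) trains a model from gradients computed at the devices that own the data \cite{mcmahan}. The devices bear the energy cost of training, and one way of meeting it is \emph{wireless power transfer} (WPT), either from power-beacons \cite{huanglau} or from the server \cite{juzhang}. Zeng, Du, and Huang \cite{zdh} quantified how the supply affects learning in such a \emph{wirelessly powered FEEL} (WP-FEEL) system. Their main result, the \emph{learning-WPT tradeoff} \cite[Theorem~1]{zdh}, bounds the average squared gradient norm by three terms: the usual descent term, a term that decays as the inverse cube root of the transferred energy, and a residue due to devices in outage. The aim of this work is a simpler proof of that theorem, with no loss in any constant.\footnote{All references to the statements and proofs of \cite{zdh} concern its arXiv version of February 2021. The journal text was not consulted.}

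Related research falls into two lines. The first studies other ways of powering federated learning, such as simultaneous information and power transfer \cite{dasilva} and energy harvesting \cite{hamdi}. The second studies partial participation, and is closer to our argument. When a fixed number of devices is sampled without replacement, the error of their average is given by a classical formula of survey sampling \cite{cochran}. That formula underlies analyses of federated averaging such as \cite{fedvarp} and \cite[Lemma~3]{whjp}. It is also classical that independent selection with equal probabilities reduces to this case once the sample size is given \cite{ssw}. When outages make the number of participants random, however, its expected reciprocal enters the analysis. Wang \emph{et al.} \cite[Lemma~2]{wxsc} keep that quantity as a parameter of their bound, while \cite{zdh} evaluates it by an identity of Stephan \cite{stephan}. We know of no earlier argument for the tradeoff other than the one in \cite{zdh}.

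That argument introduces an auxiliary gradient, splits the aggregation error into two parts, treats the cross terms in three cases, and then applies Stephan's identity. Separately, it bounds a singular double integral over distance and fading by dividing the domain in two and matching the resulting incomplete Gamma functions with the outage probability. We need none of these steps. The components of the new proof are as follows.

\begin{enumerate}
\item {\bf Global Gradient Deviation}: We condition on the number of active devices and derive the classical sampling formula in one line. The new step is to bound it, \emph{before} averaging, by a quadratic in the number of outages. The second moment of a binomial variable then takes the place of the expected reciprocal.

\item {\bf Local Gradient Deviation}: We condition on the channel gain, so that an active device is uniform in a disc, and rescale the disc to unit radius. The fading distribution drops out, and a single Beta integral remains.

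\item {\bf Learning-WPT Tradeoff}: Substituting the two estimates into the standard descent inequality (see, e.g., \cite[Lemma~2]{page}) proves the theorem of \cite{zdh} with half its energy term and a shorter residue. The division of the problem into global and local deviations is taken from \cite{zdh}, but none of its lemmas is assumed.
\end{enumerate}

Section II specifies the models. Section III bounds the global gradient deviation, and Section IV completes the proof of the tradeoff. Section V treats power transfer from the server, and Section VI concludes.

\section{Mathematical Models}
We work in the model of \cite{zdh}. A server with $L\geq1$ antennas sits at the center of a disc of radius $R$ containing $K\geq2$ devices. Learning proceeds in rounds of duration $T$, of which $T^{\cmp}$ is available for computation. The round index $(i)$ is dropped when a single round is discussed.

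\subsection{Transmission and WPT Models}
The distance $r_k$ from device $k$ to the server and its uplink Rayleigh-fading gain $h_k$ have the densities
\begin{equation}\label{eq:densities}
\frac{2r}{R^2}\quad(0<r<R)\qquad\text{and}\qquad \frac{h^{L-1}e^{-h}}{\Gamma(L)}\quad(h>0).
\end{equation}
Uploading a gradient costs the energy $\varphi r_k^{\alpha}/h_k$. Here $\alpha>0$ is the path-loss exponent and $\varphi>0$ is a constant, written $\varphi(T^{\mathrm{cmm}})$ in \cite{zdh}, that is fixed by the payload, bandwidth, noise, and uploading time. The energy $E_k$ harvested in a round depends on the power source.

\subsubsection{Beacon-WPT}
Beacons of density $\lambda_{\mathrm{pb}}$ and power $\bar P$ create the \emph{spatial-energy density} $\len=\bar P\lambda_{\mathrm{pb}}T$. In the dense-beacon model of \cite{zdh}, every device receives
\begin{equation}\label{eq:beacon}
E_k=\bar E\triangleq\frac{\pi\beta\rho\,\len}{(\beta-2)\nu^{\beta-2}},
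\end{equation}
where $\beta>2$ and $\nu\geq1$ are propagation constants and $\rho>0$ is the conversion and beamforming gain.

\subsubsection{Server-WPT}
The server beams the power $P_0$ to each device, so that
\begin{equation}\label{eq:server}
E_k=\rho P_0T^{\cmp}\,\tilde h_k\,r_k^{-\alpha},
\end{equation}
where the downlink gain $\tilde h_k$ is distributed as $h_k$.

The \emph{link states} $r_k,h_k,\tilde h_k$ are mutually independent, within and across devices, and are drawn afresh in each round.

\begin{definition}[Computation Outage]
The energy left for computation at device $k$ is $E_k^{\cmp}=E_k-\varphi r_k^{\alpha}/h_k$. The device is \emph{active} if $E_k^{\cmp}>0$ and \emph{in outage} otherwise. We write $\cM$ for the set of active devices, $M=|\cM|$, and $\Pout=\Pr(k\notin\cM)\in(0,1)$.
\end{definition}

\subsection{Local-Computation Model}
Each data sample requires $W$ operations. An active device with processor coefficient $C_k$ can process a mini-batch of size $b_k>0$ at speed $f_k>0$ provided that
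\begin{equation}\label{eq:constraints}
b_kC_kWf_k^2\leq E_k^{\cmp}\qquad\text{and}\qquad b_kW/f_k\leq T^{\cmp}.
\end{equation}
As in \cite{zdh}, $b_k$ is treated as a real number, and \emph{optimal local computation} means that $b_k$ is as large as \eqref{eq:constraints} permits.

\subsection{Federated Learning Model}
The global loss is the average $F=\frac1K\sum_{k}F_k$ of differentiable local losses, which need be neither convex nor equal. Each active device uploads an estimate $\bg_k$ of $\nabla F_k(\bw)$. Starting from a fixed $\bw^{(0)}$, the server iterates
\begin{equation}\label{eq:update}
\bw^{(i+1)}=\bw^{(i)}-\eta\,\bg^{(i)},\qquad
\bg=\frac1M\sum_{k\in\cM}\bg_k,
\end{equation}
with $\bg=\mathbf 0$ when $M=0$. Since link states are drawn afresh, they are independent of the current model $\bw$.

\begin{definition}[Gradient Deviations]
The local and global gradient deviations of a round are
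\begin{equation}
G_{\lo,k}=\mE\big[\|\bg_k-\nabla F_k(\bw)\|^2\,\big|\,k\in\cM\big],\qquad
G_{\gl}=\mE\|\bg-\nabla F(\bw)\|^2,
\end{equation}
where the expectations include the randomness of $\bw$. The mean local deviation is $v=\frac1K\sum_kG_{\lo,k}$.
\end{definition}

\section{Convergence and Gradient Aggregation}
This section reduces the convergence rate to the two quantities $v$ and $\Pout$. It applies to both power sources.

\subsection{From Convergence to Global Deviation}
The hypotheses are those of \cite{zdh}, with the conditioning written out.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $\bu$ and $\bw$, we have $F(\bu)\leq F(\bw)+\langle\nabla F(\bw),\bu-\bw\rangle+\frac{\mu}{2}\|\bu-\bw\|^2$.
\end{assumption}

\begin{assumption}[Mini-Batch Estimates]\label{as:batch}
Given $\bw$ and the link states, the estimates $\{\bg_k\}_{k\in\cM}$ are independent. The law of $\bg_k$ depends only on $(\bw,b_k)$, and it has mean $\nabla F_k(\bw)$ and mean-square error at most $\sigma_k^2/b_k$.
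\end{assumption}

The constant $\sigma_k^2$ is the single-sample variance of \cite{zdh}. If that variance varies with $\bw$, any upper bound on it may be used.

\begin{assumption}[Lower-Bounded Loss]\label{as:lower}
$F(\bw)\geq F_*$ for all $\bw$.
\end{assumption}

\begin{assumption}[Bounded Second Moment]\label{as:moment}
In every round, $\mE\big[\|\bg_k\|^2\,\big|\,k\in\cM\big]\leq\Phi$ for all $k$.
\end{assumption}

The first step is standard; see \cite[Proposition~1]{zdh} and \cite[Lemma~2]{page}.

\begin{proposition}[Descent]\label{prop:descent}
For $0<\eta\leq1/\mu$ and $N\geq1$, the average squared gradient norm satisfies
\begin{equation}\label{eq:descent}
A_N\triangleq\mE\left[\frac1N\sum_{i=0}^{N-1}\|\nabla F(\bw^{(i)})\|^2\right]
\leq\frac{2[F(\bw^{(0)})-F_*]}{\eta N}+\frac1N\sum_{i=0}^{N-1}G_{\gl}^{(i)}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:descent}.
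\end{proof}

\subsection{Effect of Computation Outages}
The difficulty in bounding $G_{\gl}$ is the random denominator in \eqref{eq:update}. If $m\geq1$ devices are active and $j=K-m\geq1$ are not, then $(m-1)(j-1)\geq0$, that is,
\begin{equation}\label{eq:key}
\frac1m\leq\frac{j}{K-1}.
\end{equation}
This inequality removes the denominator and leads to the following result.

\begin{lemma}[Global Gradient Deviation]\label{lem:global}
In every round,
\begin{equation}\label{eq:global}
G_{\gl}\leq\frac{(1-\Pout)\,v}{K}+R_0,\qquad\text{where}\quad
R_0\triangleq2\left(\frac{\Pout-\Pout^K}{K-1}+\Pout^2\right)\Phi.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:global}.
\end{proof}

\begin{remark}[Comparison with the Original Argument]
The estimate of term (b) in \cite[Appendix~B]{zdh} uses $\mE\|\sum_{k\in\cM}\bg_k\|^2\leq\sum_{k\in\cM}\mE\|\bg_k\|^2$. This fails in general because the $\bg_k$ are not centered: if they all equal one nonzero vector, the left side is $M$ times the right. Inserting the missing factor $M$ gives a residue that tends to $4\Pout^2\Phi$ as $K\to\infty$, whereas the residue stated there tends to $2\Pout^2\Phi$. Lemma \ref{lem:global} shows that the stated residue is nevertheless valid.
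\end{remark}

\section{Learning-WPT Tradeoff for Beacon-WPT}
It remains to express $v$ and $\Pout$ in terms of the transferred energy.

\subsection{Optimal Local Computation}
Multiplying the first constraint in \eqref{eq:constraints} by the square of the second gives $C_k(b_kW)^3\leq E_k^{\cmp}(T^{\cmp})^2$. The value of $b_k$ that attains equality is feasible with $f_k=b_kW/T^{\cmp}$, and is therefore optimal. By Assumption \ref{as:batch}, for either power source,
\begin{equation}\label{eq:v}
v\leq\frac{W\Cs}{(T^{\cmp})^{2/3}}\,\mE\big[(E_k^{\cmp})^{-1/3}\,\big|\,k\in\cM\big],\qquad
\Cs\triangleq\frac1K\sum_{\ell=1}^K\sigma_\ell^2C_\ell^{1/3},
\end{equation}
where the expectation is the same for all $k$. In what follows, $\mathrm B$ denotes the Beta function and $\gamma$ the lower incomplete Gamma function.

\begin{lemma}[Computation Energy and Outage]\label{lem:local}
Under beacon-WPT, with $\xi\triangleq\varphi R^{\alpha}/\bar E$,
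\begin{align}
\mE\big[(E_k^{\cmp})^{-1/3}\,\big|\,k\in\cM\big]&\leq\frac{2\,\mathrm B(\frac23,\frac2\alpha)}{\alpha\bar E^{1/3}},\label{eq:local}\\
\Pout&=\frac{\gamma(L,\xi)-\xi^{-2/\alpha}\gamma(L+\frac2\alpha,\xi)}{\Gamma(L)}.\label{eq:pout}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

Both formulas appear in \cite{zdh}. In our proof, \eqref{eq:pout} serves only to identify the value of $\Pout$, and \eqref{eq:local} holds for any distribution of the positive gain $h_k$.

\subsection{The Tradeoff}
The preceding results combine into the main theorem.

\begin{theorem}[Tradeoff for Beacon-WPT]\label{thm:beacon}
Let Assumptions \ref{as:smooth}--\ref{as:moment} hold, let $0<\eta\leq1/\mu$, and put
$\delta\triangleq\frac4\alpha\mathrm B(\frac23,\frac2\alpha)\big(\frac{(\beta-2)\nu^{\beta-2}}{\pi\beta}\big)^{1/3}$.
Under beacon-WPT with optimal local computation, for every $N\geq1$,
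\begin{equation}\label{eq:main}
A_N\leq\frac{2[F(\bw^{(0)})-F_*]}{\eta N}
+\frac12\cdot\frac{\delta W\Cs(1-\Pout)}{\rho^{1/3}K(T^{\cmp})^{2/3}\len^{1/3}}+R_0,
\end{equation}
with $\Pout$ given by \eqref{eq:pout}. In particular, the bound of \cite[Theorem~1]{zdh} holds:
\begin{equation}\label{eq:original}
A_N\leq\frac{2[F(\bw^{(0)})-F_*]}{\eta N}
+\frac{\delta W\Cs(1-\Pout)}{\rho^{1/3}K(T^{\cmp})^{2/3}\len^{1/3}}
+2\left(\sum_{m=2}^K\frac{\Pout^{m-1}-\Pout^K}{K-m+1}+\Pout^2\right)\Phi.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:v}, \eqref{eq:local}, and \eqref{eq:beacon}, every round satisfies
$v\leq\frac{\delta}{2}W\Cs\,(T^{\cmp})^{-2/3}(\rho\len)^{-1/3}$.
Lemma \ref{lem:global} and Proposition \ref{prop:descent} then give \eqref{eq:main}. The summands in \eqref{eq:original} are nonnegative, and keeping only the one with $m=2$ turns the last term into $R_0$. Hence \eqref{eq:main} implies \eqref{eq:original}.
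\end{proof}

The scaling law of \cite[Corollary~2]{zdh} follows as well. Indeed, \eqref{eq:pout} gives $\Pout\leq\gamma(L,\xi)/\Gamma(L)\leq\xi^L$, so that $R_0\leq4\Pout\Phi=O(\len^{-L})$.

\begin{remark}[Number of Devices]
The condition $K\geq2$, which \cite{zdh} invokes at the end of its Appendix~B, cannot be dropped. Take $K=1$, exact gradients of the scalar loss $F(w)=w^2/2$, $w^{(0)}=\eta=\mu=\Phi=1$, $F_*=0$, and $N=2$. Then $A_2=(1+\Pout)/2$, while the right side of \eqref{eq:original} is $\frac12+2\Pout^2$, which is smaller when $\Pout<\frac14$.
\end{remark}

\section{Extension to Server-WPT}
Under \eqref{eq:server}, a device with given channel gains is still active precisely inside a disc. Only Lemma \ref{lem:local} has to be adapted, and $\Pout$ and $R_0$ now refer to server-WPT.

\begin{theorem}[Tradeoff for Server-WPT]\label{thm:server}
Let Assumptions \ref{as:smooth}--\ref{as:moment} hold and let $0<\eta\leq1/\mu$. Under server-WPT with optimal local computation, for every $P_0>0$ and $N\geq1$,
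\begin{equation}\label{eq:mainserver}
A_N\leq\frac{2[F(\bw^{(0)})-F_*]}{\eta N}+\frac{\delta'W\Cs}{\rho^{1/3}KT^{\cmp}P_0^{1/3}}+R_0,\qquad
\delta'\triangleq\frac{\mathrm B(\frac23,\frac16+\frac1\alpha)\Gamma(L-\frac13)R^{\alpha/3}}{\alpha\Gamma(L)}.
\end{equation}
If $\tau\triangleq\varphi R^{2\alpha}/(\rho P_0T^{\cmp})\leq1$, then $R_0\leq4\Phi\tau^L(2+\ln\frac1\tau)$. Thus $R_0=O(P_0^{-L}\ln P_0)$ as $P_0\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:server}.
\end{proof}

The constant in \cite[Theorem~2]{zdh} has $2\Gamma(L+\frac13)$ where $\delta'$ has $\Gamma(L-\frac13)$. The ratio $\Gamma(L-\frac13)/(2\Gamma(L+\frac13))$ is below $0.76$ at $L=1$, and is multiplied by $\frac{3L-1}{3L+1}<1$ when $L$ increases by one. Therefore Theorem \ref{thm:server} implies that result.

\section{Concluding Remarks}
The learning-WPT tradeoff of Zeng, Du, and Huang follows from the descent inequality, a binomial second moment, and one Beta integral. The same argument covers both power sources and improves the constants. It uses the symmetry of the devices in an essential way, since all active sets of a given size must be equally likely. Devices with unequal outage probabilities, or with batteries that carry energy from one round to the next, would require a further argument.

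\appendix

\subsection{Proof of Proposition \ref{prop:descent}}\label{app:descent}
By Assumption \ref{as:smooth} and $\mu\eta\leq1$,
\begin{equation*}
\frac2\eta\big[F(\bw-\eta\bg)-F(\bw)\big]\leq\|\bg\|^2-2\langle\nabla F(\bw),\bg\rangle
=\|\bg-\nabla F(\bw)\|^2-\|\nabla F(\bw)\|^2.
\end{equation*}
Sum over the $N$ rounds, use $F(\bw^{(N)})\geq F_*$, divide by $N$, and take expectations. \qed

\subsection{Proof of Lemma \ref{lem:global}}\label{app:global}
Put $\bd_k=\nabla F_k(\bw)-\nabla F(\bw)$ and $s=\frac1K\sum_k\mE\|\bd_k\|^2$. Since $\sum_k\bd_k=\mathbf 0$ and $\bw$ is independent of $\cM$, Assumptions \ref{as:batch} and \ref{as:moment} give
\begin{equation}\label{eq:budget}
v+s+\mE\|\nabla F(\bw)\|^2=\frac1K\sum_k\mE\big[\|\bg_k\|^2\,\big|\,k\in\cM\big]\leq\Phi.
\end{equation}
For $k\in\cS$, the pair $(\bw,b_k)$ has the same law given $\cM=\cS$ as given $k\in\cM$, because the link states of different devices are independent. Hence, by Assumption \ref{as:batch}, for $k,\ell\in\cS$,
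\begin{equation*}
\mE\big[\langle\bg_k-\nabla F(\bw),\bg_\ell-\nabla F(\bw)\rangle\,\big|\,\cM=\cS\big]
=\mE\langle\bd_k,\bd_\ell\rangle+\mI_{k=\ell}\,G_{\lo,k}.
\end{equation*}
The right side averages to $v+s$ over the $K$ pairs with $k=\ell$. As $\sum_k\bd_k=\mathbf 0$, it averages to $-s/(K-1)$ over the $K(K-1)$ pairs with $k\neq\ell$.

Let $G_m=\mE[\|\bg-\nabla F(\bw)\|^2\mid M=m]$ and $j=K-m$. Given $M=m$, all sets of $m$ devices are equally likely to be $\cM$. For $m\geq1$, expanding the square therefore gives the sampling formula
\begin{equation*}
G_m=\frac1{m^2}\left[m(v+s)-m(m-1)\frac{s}{K-1}\right]=\frac vm+\frac{js}{m(K-1)}.
\end{equation*}
It follows that
\begin{equation*}
G_m-\frac{mv}{K^2}=\frac{j}{mK}\left(\frac{K+m}{K}\,v+\frac{K}{K-1}\,s\right)
\leq\frac{2j\Phi}{mK}\leq\frac{2j^2\Phi}{K(K-1)}.
\end{equation*}
The first inequality uses \eqref{eq:budget}, both coefficients in the parentheses being at most $2$. The second is \eqref{eq:key} if $j\geq1$ and is trivial if $j=0$. For $m=0$, \eqref{eq:budget} gives $G_0=\mE\|\nabla F(\bw)\|^2\leq2\Phi$. Thus, for all $0\leq m\leq K$,
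\begin{equation*}
G_m\leq\frac{mv}{K^2}+\frac{2\Phi}{K-1}\left(\frac{(K-m)^2}{K}-\mI_{m=0}\right).
\end{equation*}
Now average over the binomial variable $M$, using $\mE[M]=K(1-\Pout)$, $\mE[(K-M)^2]=K\Pout+K(K-1)\Pout^2$, and $\Pr(M=0)=\Pout^K$. The result is \eqref{eq:global}. \qed

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
Let $r_0=(\bar Eh_k/\varphi)^{1/\alpha}$, so that $E_k^{\cmp}=\bar E\,(1-(r_k/r_0)^{\alpha})$ and the device is active exactly when $r_k<r_0$. Given $h_k$ and $k\in\cM$, the device is uniform in the disc of radius $\min\{R,r_0\}$. Thus $U=r_k/\min\{R,r_0\}$ has density $2u$ on $(0,1)$, whatever the value of $h_k$. Since $r_k/r_0\leq U$, the substitution $x=u^\alpha$ gives
\begin{equation*}
\mE\big[(E_k^{\cmp}/\bar E)^{-1/3}\,\big|\,k\in\cM\big]\leq\int_0^1\frac{2u\,du}{(1-u^{\alpha})^{1/3}}
=\frac2\alpha\,\mathrm B\Big(\frac23,\frac2\alpha\Big),
\end{equation*}
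which is \eqref{eq:local}. Given $h_k=h$, the outage probability is $1-(r_0/R)^2=1-(h/\xi)^{2/\alpha}$ if $h<\xi$, and zero otherwise. Integrating against the density of $h_k$ in \eqref{eq:densities} gives \eqref{eq:pout}. \qed

\subsection{Proof of Theorem \ref{thm:server}}\label{app:server}
Now let $r_0=R(h_k\tilde h_k/\tau)^{1/(2\alpha)}$, so that
$E_k^{\cmp}=\rho P_0T^{\cmp}\tilde h_kr_k^{-\alpha}(1-(r_k/r_0)^{2\alpha})$.
Given both gains and $k\in\cM$, the variable $U=r_k/\min\{R,r_0\}$ again has density $2u$. Since $r_k\leq RU$ and $r_k/r_0\leq U$,
\begin{align*}
(1-\Pout)\,\mE\big[(E_k^{\cmp})^{-1/3}\,\big|\,k\in\cM\big]
&\leq\frac{R^{\alpha/3}\,\mE\big[\mI_{k\in\cM}\,\tilde h_k^{-1/3}\big]}{(\rho P_0T^{\cmp})^{1/3}}
\int_0^1\frac{2u^{1+\alpha/3}\,du}{(1-u^{2\alpha})^{1/3}}\\
&\leq\frac{\delta'}{(\rho P_0T^{\cmp})^{1/3}}.
\end{align*}
In the last step, $\mE[\tilde h_k^{-1/3}]=\Gamma(L-\frac13)/\Gamma(L)$, and the substitution $x=u^{2\alpha}$ shows that the integral equals $\frac1\alpha\mathrm B(\frac23,\frac16+\frac1\alpha)$. Combining this with \eqref{eq:v}, Lemma \ref{lem:global}, and Proposition \ref{prop:descent} proves \eqref{eq:mainserver}.

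An outage requires $r_0\leq R$, that is, $h_k\tilde h_k\leq\tau$. By \eqref{eq:densities} and $\Gamma(L)\geq1$, each gain is at most $x$ with probability at most $x^L$. Conditioning on $\tilde h_k=y$, we obtain for $\tau\leq1$
\begin{equation*}
\Pout\leq\tau^L+\int_\tau^\infty\Big(\frac\tau y\Big)^Ly^{L-1}e^{-y}\,dy
\leq\tau^L\Big(2+\ln\frac1\tau\Big).
\end{equation*}
The last claim follows from $R_0\leq4\Pout\Phi$. \qed

\end{document}
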